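# Maxisets of Bayes rules through the posterior loss: a short proof for Gaussian priors with large variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Autin, Picard and Rivoirard showed that a wavelet prior mixing a Dirac mass with a Gaussian of large variance gives a posterior mean and a posterior median with the same maxiset as thresholding. We give a short, self-contained proof. Both rules are controlled by one explicit quantity, the posterior quadratic loss, and this quantity is bounded through two elementary inequalities on the posterior weight. No formula for the median, deviation inequality or result on thresholding is needed. The proof also lowers the exponent required of the prior odds, from $63/2$ and $65/2$ to $3/2$. This is the best value valid for all regularities.

*Key Words and Phrases:* maxiset, wavelet, spike-and-slab prior, posterior mean, posterior median.
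*AMS Subject Classification:* 62G05, 62G20, 62C10.

## 1 Introduction

The purpose of this paper is to simplify the proof of the main Bayesian result of [Autin et al., 2004], their Theorem 12: a prior does not need heavy tails to match thresholding in the maxiset sense. This result gave its title to the later version [Autin et al., 2006]. Our references and comparisons are to the 2004 text.

The **maxiset** of a procedure $\hat f_\epsilon$, for the quadratic loss and a rate $r_\epsilon$, collects the signals that the procedure recovers at this rate:

$$MS(\hat f_\epsilon,r_\epsilon)=\Big\{f\in\mathbb L_2([0,1]):\ \sup_\epsilon r_\epsilon^{-1}\,\mathbb E\|\hat f_\epsilon-f\|_2^2<\infty\Big\}.$$

For wavelet thresholding it is the intersection of a Besov space and a weak Besov space (see [Kerkyacharian and Picard, 2000] and [Cohen et al., 2001]).

The Bayes rules considered here come from a prior under which the wavelet coefficients are independent, with law

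$$\frac{1}{1+w}\,\delta_0+\frac{w}{1+w}\,\frac1\tau\gamma\Big(\frac\theta\tau\Big)d\theta. \tag{1}$$

A Gaussian density $\gamma$ was used by [Abramovich et al., 1998]. Heavy-tailed densities were studied by [Johnstone and Silverman, 2004] in the minimax setting and by [Rivoirard, 2005] in the maxiset setting. [Autin et al., 2004] discovered that a Gaussian $\gamma$ reaches the thresholding maxiset when $\tau$ is suitably large compared with the noise level.

Their proof, the only one we know of, goes through a general theory of shrinkage rules (their Theorems 1, 2 and 6 and Propositions 1, 2 and 7). It cuts the risk into six pieces according to the sizes of the true and observed coefficients, and bounds them by Gaussian deviation inequalities and a counting description of weak Besov spaces. The hypotheses of the theory are then checked on the formula for the median, and again on the formula for the mean.

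We work with the posterior law instead. Its quadratic loss has a one-line expression and controls both rules. To bound the expectation of this loss we distinguish only small from large *true* coefficients, and we never split according to the observation.

Several ingredients are borrowed. Controlling the mean and the median by the posterior second moment is known for sparse normal means: see [Castillo and van der Vaart, 2012] and, closest to our computation, section 3.1 of [Castillo and Mismer, 2018]. Our upper bound has the form of the oracle inequality of [Donoho and Johnstone, 1994]. The passage from such inequalities to maxisets appears in [Kerkyacharian and Picard, 2002] and [Reynaud-Bouret and Rivoirard, 2010]. The fractional power in Lemma 1 is the usual Chernoff device, and the sign argument in Proposition 1 comes from Theorems 1 and 2 of [Autin et al., 2004]. Our contribution is to reduce both inclusions, for both rules, to Lemma 1. No result of these papers is assumed.

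Section 2 states the theorem and proves two lemmas. Sections 3 and 4 prove one inclusion each. Section 5, which is not needed for the theorem, shows that our exponent cannot be lowered and that the same proof covers heavy tails.

## 2 Model, Bayes rules

### 2.1 Model and functional spaces

Let $(\psi_{jk})_{j\ge-1,k}$ be an orthonormal wavelet basis of $\mathbb L_2([0,1])$ with at most $S2^j$ elements at level $j$. In the white noise model with signal $f=\sum\beta_{jk}\psi_{jk}$, the data are

$$y_{jk}=\beta_{jk}+\epsilon Z_{jk},\qquad Z_{jk}\ \text{i.i.d. }\mathcal N(0,1).$$

The noise level $\epsilon$ may range over $(0,1/e)$, or only over the values $n^{-1/2}$ in this interval. The proofs cover both conventions. Put

$$t=t_\epsilon=\epsilon\sqrt{\log(1/\epsilon)}.$$

This is an increasing function of $\epsilon$, and $\epsilon<t<1/e$. Let $j_\epsilon$ be the least integer with $2^{-j_\epsilon}\le t^2$. At most $2St^{-2}$ indices $(j,k)$ have $j<j_\epsilon$.

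Fix $s>0$ and write $\alpha=4s/(1+2s)\in(0,2)$.

**Definition 1.** *The Besov space $\mathcal B^{s/(1+2s)}_{2,\infty}$ and the weak Besov space $W_{2/(1+2s)}$ are defined by the finiteness of, respectively,*

$$B(f)=\sup_{J\ge-1}2^{J\alpha/2}\sum_{j\ge J,\,k}\beta_{jk}^2,\qquad W(f)=\sup_{\lambda>0}\lambda^{-\alpha}\sum_{j,k}\beta_{jk}^2\,I\{|\beta_{jk}|\le\lambda\}.$$

Taking $J=-1$ shows that $\|f\|_2^2\le2B(f)$.

### 2.2 Gaussian priors with large variance

Under the prior (1), with $w=w(\epsilon)>0$ and $\tau=\tau(\epsilon)$, let $\hat\beta_{jk}$ be the posterior mean of $\beta_{jk}$ or its posterior median. Set

$$\hat f_\epsilon=\sum_{j<j_\epsilon,\,k}\hat\beta_{jk}\psi_{jk},\qquad R(f)=\sup_\epsilon t_\epsilon^{-\alpha}\,\mathbb E\|\hat f_\epsilon-f\|_2^2 .$$

The letter $C$ denotes positive constants that depend on neither the signal nor $\epsilon$.

**Theorem 1.** *Let $\gamma$ be the standard Gaussian density and let $1+\epsilon^{-2}\tau(\epsilon)^2=t_\epsilon^{-1}$. Assume that $\epsilon^{q_1}\le w(\epsilon)\le\epsilon^{q_2}$ for all small $\epsilon$, where $q_2>\alpha-1/2$. Then, for the posterior mean and for the posterior median,*

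$$MS\big(\hat f_\epsilon,t_\epsilon^{4s/(1+2s)}\big)=\mathcal B^{s/(1+2s)}_{2,\infty}\cap W_{2/(1+2s)}. \tag{2}$$

*More precisely, for every $f\in\mathbb L_2([0,1])$,*

$$C^{-1}\big(B(f)+W(f)\big)\le R(f)\le C\big(1+B(f)+W(f)\big). \tag{3}$$

**Remark:** Any $q_2\ge3/2$ is allowed, whatever $s$. So Theorem 1 contains Theorem 12 of [Autin et al., 2004], which requires $q_2>63/2$ for the median and $q_2\ge65/2$ for the mean. These authors read each inclusion in (2) as an inclusion of balls, and (3) gives this stronger form. $\diamond$

### 2.3 The posterior law of one coefficient

From here to the end of section 4 we make the assumptions of Theorem 1. Drop the indices, so that $y=\beta+\epsilon Z$, and put $b=\tau^2/(\epsilon^2+\tau^2)=1-t\in(1/2,1)$. By Bayes' formula, the posterior law is

$$\Pi_y=(1-p)\,\delta_0+p\,\mathcal N(by,b\epsilon^2),\qquad\frac p{1-p}=w\sqrt t\,\exp\Big(\frac{by^2}{2\epsilon^2}\Big). \tag{4}$$

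Let $a=q_1+1/2$ and choose $q\in(\alpha,q_2+1/2)$, so that $a>q>\alpha$. There is a noise level $\epsilon_0$ such that, for all $\epsilon\le\epsilon_0$ and all $y$,

$$\epsilon^{a}\exp\Big(\frac{y^2}{4\epsilon^2}\Big)\le\frac p{1-p}\le\epsilon^{q}\exp\Big(\frac{y^2}{2\epsilon^2}\Big). \tag{5}$$

We take $\epsilon_0$ small enough that $\epsilon_0^\alpha\sqrt e<1/2$, and write $t_0=t_{\epsilon_0}$. Since $q>\alpha$, we can also fix $c\in(0,1)$ with

$$(1-c)^2(q-c/2)\ge\alpha .$$

Under the original assumptions on $q_2$, one may simply take $q=9$ and $c=1/2$.

**Lemma 1.** *For $\epsilon\le\epsilon_0$,*

1. $(1-p)\,y^2\le4(a+1)t^2$;
2. *if $|\beta|\le ct$, then $p\le\epsilon^\alpha e^{(1-c)Z^2/2}$.*

**Proof:** Taking logarithms on the left of (5) and using $\log x\le x$ gives

$$\frac{y^2}{4\epsilon^2}\le a\log(1/\epsilon)+\frac1{1-p}.$$

Multiply by $4\epsilon^2(1-p)$ to get the first point.

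By convexity, $y^2\le\beta^2/c+\epsilon^2Z^2/(1-c)$. If $|\beta|\le ct$, the right side of (5) therefore gives

$$p\le\epsilon^{q-c/2}\exp\Big(\frac{Z^2}{2(1-c)}\Big).$$

The second point follows from $p\le p^{(1-c)^2}$ and the choice of $c$. $\square$

The **posterior loss** is $L=\int(\theta-\beta)^2\,\Pi_y(d\theta)$. The next lemma is all we use about the two rules.

**Lemma 2.** *Let $\hat\beta$ be the mean or the median of $\Pi_y$. Then $(\hat\beta-\beta)^2\le2L$. Moreover $\hat\beta=hy$, where $0\le h\le b$, and $h\le1/2$ whenever $p<1/2$.*

**Proof:** For the mean, use Jensen's inequality and $h=pb$.

The median is unique, since the distribution function of $\Pi_y$ is strictly increasing. The closed half-line starting at the median and pointing away from $\beta$ has mass at least $1/2$, which gives the first claim. The median of the mixture lies between the medians $0$ and $by$ of its components, and it equals $0$ when the atom has mass larger than $1/2$. $\square$

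## 3 How large can the maxiset be?

In this section we prove the left inequality in (3).

**Proposition 1.** *For $\epsilon\le\epsilon_0$,*

$$\mathbb E(\hat\beta-\beta)^2\ge\tfrac13t^2\beta^2\qquad\text{and}\qquad\mathbb E(\hat\beta-\beta)^2\ge\tfrac1{12}\beta^2\,I\{|\beta|\le ct\}.$$

**Proof:** The event $\{\beta Z\le0,\ |Z|\le1\}$ has probability larger than $1/3$. On this event,

$$|\beta-\hat\beta|=|(1-h)\beta-h\epsilon Z|\ge(1-h)|\beta|,$$

and $1-h\ge1-b=t$. If also $|\beta|\le ct$, Lemma 1 gives $p\le\epsilon^\alpha\sqrt e<1/2$, so that $1-h\ge1/2$. $\square$

**Proof of the left inequality in (3):** Suppose that $R=R(f)$ is finite. A coefficient with $j\ge j_\epsilon$ contributes exactly $\beta_{jk}^2$ to the risk, so it also obeys both bounds of Proposition 1. Summing over the coefficients gives, for $\epsilon\le\epsilon_0$,

$$\sum_{j\ge j_\epsilon,\,k}\beta_{jk}^2\le Rt^\alpha,\qquad\sum_{j,k}\beta_{jk}^2\,I\{|\beta_{jk}|\le ct\}\le12Rt^\alpha,\qquad\|f\|_2^2\le3Rt_0^{\alpha-2}.$$

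Hence, for every $u>0$,

$$\sum_{j,k}\beta_{jk}^2\,I\{2^{-j}\le u^2\}+\sum_{j,k}\beta_{jk}^2\,I\{|\beta_{jk}|\le cu\}\le CRu^\alpha .$$

Indeed, if $u>t_0$, use the third bound. If $u\le t_0$, use the first two at a noise level $\epsilon\le\epsilon_0$ with $u\le t_\epsilon\le2u$. Such a level exists even among the values $n^{-1/2}$, because consecutive values of $t_\epsilon$ then have ratio at most $2$.

The choices $u=2^{-J/2}$ and $u=\lambda/c$ give $B(f)+W(f)\le CR$. $\square$

## 4 Why does the maxiset contain the whole intersection?

The right inequality in (3) comes from an oracle inequality for the posterior loss.

**Proposition 2.** *For every $\epsilon$ and every $\beta$,*

$$\mathbb EL\le C\big(\min(\beta^2,t^2)+t^2\beta^2+t^{2+\alpha}\big).$$

**Proof:** By (4) and $by-\beta=b\epsilon Z-t\beta$,

$$L=(1-p)\beta^2+p\big[(by-\beta)^2+b\epsilon^2\big]\le(1-p)\beta^2+2p\epsilon^2(1+Z^2)+2t^2\beta^2. \tag{6}$$

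In particular $\mathbb EL\le3\beta^2+4$. This suffices when $\epsilon>\epsilon_0$, since then $t>t_0$. Now let $\epsilon\le\epsilon_0$.

If $|\beta|\le ct$, the second point of Lemma 1 gives

$$\mathbb EL\le\beta^2+2\epsilon^{2+\alpha}\,\mathbb E\big[(1+Z^2)e^{(1-c)Z^2/2}\big]+2t^2\beta^2 .$$

The expectation on the right equals $c^{-1/2}+c^{-3/2}$, and $\beta^2=\min(\beta^2,t^2)$.

If $|\beta|>ct$, use $\beta^2\le2y^2+2\epsilon^2Z^2$ in the first term of (6). The first point of Lemma 1 gives

$$\mathbb EL\le8(a+1)t^2+6\epsilon^2+2t^2\beta^2,$$

and here $\epsilon^2\le t^2\le c^{-2}\min(\beta^2,t^2)$. $\square$

**Proof of the right inequality in (3):** Apply Lemma 2 and Proposition 2 to the coefficients with $j<j_\epsilon$, of which there are at most $2St^{-2}$:

$$\mathbb E\|\hat f_\epsilon-f\|_2^2\le C\Big(\sum_{j,k}\min(\beta_{jk}^2,t^2)+t^2\|f\|_2^2+t^\alpha\Big)+\sum_{j\ge j_\epsilon,\,k}\beta_{jk}^2 .$$

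The last sum is at most $B(f)t^\alpha$, and $t^2\|f\|_2^2\le2B(f)t^\alpha$. Finally, integrating term by term,

$$\sum_{j,k}\min(\beta_{jk}^2,t^2)=2t^2\int_t^\infty\sum_{j,k}\beta_{jk}^2\,I\{|\beta_{jk}|\le\lambda\}\,\frac{d\lambda}{\lambda^3}\le\frac{2}{2-\alpha}\,W(f)\,t^\alpha .$$

This completes the proof of Theorem 1. $\square$

**Remark:** Let the prior set the coefficients with $j\ge j_\epsilon$ to zero, and let $\Pi(\cdot\,|\,y)$ be the resulting posterior on functions. The argument above bounds $\mathbb E\int\|g-f\|_2^2\,\Pi(dg\,|\,y)$, which is in turn at least the risk of the posterior mean. So (2) and (3) also hold for this risk of the whole posterior. $\diamond$

## 5 Other choices of the prior

### 5.1 Can the exponent be lowered?

Here we assume, as holds for the usual bases, that every sufficiently high level $j$ has at least $2^j$ elements.

**Proposition 3.** *Take $\gamma$ and $\tau$ as in Theorem 1, and $w(\epsilon)=\epsilon^{q_2}$ with $q_2<\alpha-1/2$. Then the zero function lies outside the maxiset of either rule.*

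**Proof:** Let $f=0$ and choose $d$ with $\max(0,q_2+1/2)<d<\alpha$. The event $\{Z\ge\sqrt{2d\log(1/\epsilon)}\}$ has probability $\epsilon^{d+o(1)}$. On this event, (4) gives $p/(1-p)\ge\epsilon^{q_2+1/2-bd}$, which tends to infinity. So for small $\epsilon$ the event implies $p\ge3/4$ and $by\ge2\epsilon$.

The mean $pby$ is then at least $\epsilon$. So is the median, because $\Pi_y([\epsilon,\infty))\ge\frac34\,\mathbb P(Z\ge-1)>\frac12$. Level $j_\epsilon-1$ has at least $t^{-2}/2$ elements, so the risk is at least

$$\tfrac12t^{-2}\,\epsilon^2\,\epsilon^{d+o(1)}=\epsilon^{d+o(1)}.$$

This is not $O(t^\alpha)$. $\square$

Together with Theorem 1, and since $\alpha$ takes every value in $(0,2)$, this gives:

**Corollary 1.** *For $w(\epsilon)=\epsilon^{q_2}$ and either rule, (2) holds for all $s>0$ if and only if $q_2\ge3/2$.*

### 5.2 Heavy-tailed priors

The same proof gives the equality of sets in Theorem 11 of [Autin et al., 2004], where $\rho_2\ge32$ is required for the median and $\rho_2\ge33$ for the mean. The elementary properties of heavy-tailed densities derived below go back to [Johnstone and Silverman, 2004].

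**Theorem 2.** *Let $\gamma$ be a continuous, positive, even and unimodal density, with $|(\log\gamma)'|\le M$ on $[M_1,\infty)$ for some $M,M_1>0$. Let $\tau(\epsilon)=\epsilon$, and assume that $\epsilon^{\rho_1}\le w(\epsilon)\le\epsilon^{\rho_2}$ for all small $\epsilon$, where $\rho_2>\alpha$. Then (2) holds for both rules.*

**Proof:** The function $\log\gamma$ differs by a bounded amount from the $M$-Lipschitz function $x\mapsto\log\gamma(\max(|x|,M_1))$. Hence, for all $x$ and $u$,

$$C^{-1}e^{-M|u|}\le\frac{\gamma(x+u)}{\gamma(x)}\le Ce^{M|u|}. \tag{7}$$

Let $\phi$ be the standard Gaussian density, $x=y/\epsilon$ and $g(x)=\int\phi(u)\gamma(x+u)\,du$. The posterior is $(1-p)\delta_0+pG_y$, where $p/(1-p)=w\,g(x)/\phi(x)$. Here $G_y$ is the law of $y+\epsilon U$, and $U$ has density $\phi(u)\gamma(x+u)/g(x)$. We check the three facts on which sections 3 and 4 rest.

First, (7) gives $C^{-1}e^{-M|x|}\le g(x)$, while $g(x)\le\phi(0)$. Since $M|x|\le M^2+x^2/4$, (5) holds for small $\epsilon$ with $a=\rho_1+1$ and $q=\rho_2$. Lemma 1 follows.

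Second, by (7) the density of $U$ is at most $C\phi(u)e^{M|u|}$. So (6) may be replaced by

$$L\le(1-p)\beta^2+Cp\epsilon^2(1+Z^2).$$

Third, let $y\ge0$ and $u>0$. By unimodality, the density of $U$ is no larger at $u$ than at $-u$. The density of $x+U$, namely $\phi(u-x)\gamma(u)/g(x)$, is no smaller at $u$ than at $-u$. Thus the mean and the median of $G_y$ lie in $[0,y]$. The case $y\le0$ is symmetric, so Lemma 2 holds with $1$ in place of $b$.

Sections 3 and 4 now apply, except for the first bound of Proposition 1, which served only to control $\|f\|_2$. We obtain

$$R(f)\le C\big(1+B(f)+W(f)\big),\qquad B(f)+W(f)\le C\big(R(f)+\|f\|_2^2\big),$$

and (2) follows. $\square$

## References

[Abramovich et al., 1998] Abramovich, F., Sapatinas, T., and Silverman, B. W. (1998). Wavelet thresholding via a Bayesian approach. *J. R. Stat. Soc. Ser. B*, 60(4):725–749.

[Autin et al., 2004] Autin, F., Picard, D., and Rivoirard, V. (2004). Maxiset comparisons of procedures, application to choosing priors in a Bayesian nonparametric setting. Prépublication 931, Laboratoire de Probabilités et Modèles Aléatoires, Paris.

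[Autin et al., 2006] Autin, F., Picard, D., and Rivoirard, V. (2006). Large variance Gaussian priors in Bayesian nonparametric estimation: a maxiset approach. *Math. Methods Statist.*, 15(4).

[Castillo and Mismer, 2018] Castillo, I. and Mismer, R. (2018). Empirical Bayes analysis of spike and slab posterior distributions. *Electron. J. Stat.*, 12. arXiv:1801.01696.

[Castillo and van der Vaart, 2012] Castillo, I. and van der Vaart, A. (2012). Needles and straw in a haystack: posterior concentration for possibly sparse sequences. *Ann. Statist.*, 40(4):2069–2101.

[Cohen et al., 2001] Cohen, A., DeVore, R., Kerkyacharian, G., and Picard, D. (2001). Maximal spaces with given rate of convergence for thresholding algorithms. *Appl. Comput. Harmon. Anal.*, 11(2):167–191.

[Donoho and Johnstone, 1994] Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81(3):425–455.

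[Johnstone and Silverman, 2004] Johnstone, I. M. and Silverman, B. W. (2004). Needles and straw in haystacks: empirical Bayes estimates of possibly sparse sequences. *Ann. Statist.*, 32(4):1594–1649.

[Kerkyacharian and Picard, 2000] Kerkyacharian, G. and Picard, D. (2000). Thresholding algorithms, maxisets and well-concentrated bases. *Test*, 9(2):283–344.

[Kerkyacharian and Picard, 2002] Kerkyacharian, G. and Picard, D. (2002). Minimax or maxisets? *Bernoulli*, 8(2):219–253.

[Reynaud-Bouret and Rivoirard, 2010] Reynaud-Bouret, P. and Rivoirard, V. (2010). Near optimal thresholding estimation of a Poisson intensity on the real line. *Electron. J. Stat.*, 4. arXiv:0810.5204.

[Rivoirard, 2005] Rivoirard, V. (2005). Bayesian modelling of sparse sequences and maxisets for Bayes rules. *Math. Methods Statist.*, 14(3).
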